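\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\MTP}{\ensuremath{\mathrm{MTP}_2}}

\title{Learning mixtures of totally positive distributions:\\ optimal sample complexity and a computational gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution $p$ over $[n]^d$ is \emph{totally positive} (\MTP) if $p(x\wedge y)p(x\vee y)\ge p(x)p(y)$ for all $x,y$. We study the problem of learning a mixture of $k$ such distributions to variation distance $\eps$, in any fixed dimension $d\ge2$. We assume no smoothness, separation or lower bound on the probabilities. Our results are as follows.
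\begin{itemize}
\item {\bf Mixtures in any dimension:} The sample complexity is
$\Theta_d(\min\{kn/\eps^{(d+3)/2},\,n^d/\eps^2\})$, with no logarithmic gap in any parameter. The upper bound holds in the agnostic setting.
\item {\bf A single distribution:} For $k=1$, a polynomial-time algorithm attains this bound in every dimension. This settles, for variation distance on grids, a problem posed by H\"utter, Mao, Rigollet and Robeva.
\item {\bf Mixtures in polynomial time:} For $d=2$, a polynomial-time algorithm learns any $k$-mixture from $\tilde O(k^{9/4}n/\eps^{5/2})$ samples. For $d\ge3$, under the noisy XOR assumption, polynomial-time algorithms need $n^{3/2-o(1)}$ samples already for four components and constant $\eps$, although $O(n)$ samples suffice statistically.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Background and motivation.}
Total positivity, also called log-supermodularity or the FKG lattice condition, is a basic model of positive dependence \cite{FKG71,KR80}. A distribution $p$ on a product of ordered sets is \MTP\ if
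\begin{equation}\label{eq:mtp}
p(x\wedge y)\,p(x\vee y)\ \ge\ p(x)\,p(y)\qquad\text{for all }x,y,
\end{equation}
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. The class contains ferromagnetic graphical models and their marginals \cite{FLS17}, as well as all product distributions. Mixtures of \MTP\ distributions therefore generalize latent class models: the coordinates may be positively dependent within each class, in an arbitrary nonparametric way.

We consider density estimation. The learner receives independent samples from an unknown $p$ over $[n]^d$ and must output, with probability at least $9/10$, a distribution $h$ with $\dtv(p,h)\le\eps$. The hypothesis need not belong to the class. Without assumptions this takes $\Theta(n^d/\eps^2)$ samples, while for product distributions it takes $\Theta_d(n/\eps^2)$.

H\"utter, Mao, Rigollet and Robeva \cite{HMRR20} obtained estimation rates for a single \MTP\ distribution in dimension two. They left open the case of general dimension, to which their techniques do not readily extend, and the right dependence on the smallest and largest values of the density \cite[Section~7]{HMRR20}. Mixtures raise a further difficulty, since \eqref{eq:mtp} can fail for a mixture of two product distributions.

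\subsection{A structural result.}
An \MTP\ distribution has arbitrary marginals and may concentrate near an unknown monotone curve, so it need not be close to a coarse histogram. We instead approximate certain conditional probabilities by histograms.

Merge two adjacent symbols in one coordinate. To undo the merge, it suffices to know the probability of the larger symbol given the other coordinates. We show that, in a coordinate with the largest alphabet, half of the disjoint adjacent pairs have the following property for every $m$: this conditional probability is within $O(1/m^2)$ of a histogram with $O(m)$ bins per axis. Monotonicity alone would give error $O(1/m)$. Merging preserves total positivity, so the step can be repeated until one point remains. This yields the following bound.

\begin{theorem}\label{thm:entropy}
For $d\ge2$ and $0<\eps<1$, the \MTP\ distributions over $[n]^d$ have an $\eps$-cover in variation distance of size $\exp(O_d(n/\eps^{(d-1)/2}))$.
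\end{theorem}

\subsection{Learning results.}
\noindent{\bf Mixtures in any dimension.} Our main result determines the sample complexity up to a factor depending only on $d$.

\begin{theorem}\label{thm:main}
For each $d\ge2$ there is $\eps_d>0$ such that, for all $n\ge2$, $k\ge1$ and $\eps\le\eps_d$, the sample complexity of learning $k$-mixtures of \MTP\ distributions over $[n]^d$ is
\[
\Theta_d\left(\min\left\{\frac{kn}{\eps^{(d+3)/2}},\ \frac{n^d}{\eps^2}\right\}\right).
\]
The same number of samples gives error $3\,\mathrm{OPT}+\eps$ for an arbitrary target whose distance from the class is $\mathrm{OPT}$.
\end{theorem}

Thus at fixed accuracy the sample complexity is linear in $n$ in every fixed dimension, as it is for product distributions. The estimator in Theorem~\ref{thm:main} searches over a cover and takes exponential time. The remaining results concern when this can be avoided.

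\smallskip\noindent{\bf A single distribution.} Suitable merges and histograms can be found from the bivariate marginals of the sample.

\begin{theorem}\label{thm:single}
For $d\ge2$, there is an algorithm that learns any \MTP\ distribution over $[n]^d$ from $N=O_d(\min\{n/\eps^{(d+3)/2},n^d/\eps^2\})$ samples in time $\mathrm{poly}(N,n,d)$. Its hypothesis can be evaluated and sampled in polynomial time.
\end{theorem}

\noindent{\bf Mixtures in polynomial time.} In the plane, the optimal rate can be attained efficiently for each fixed $k$, up to logarithmic factors.

\begin{theorem}\label{thm:plane}
There is an algorithm that learns any $k$-mixture of \MTP\ distributions over $[n]^2$ from $O(k^{9/4}n\,\eps^{-5/2}\log^{5/2}(nk/\eps))$ samples in time $\mathrm{poly}(n,k,1/\eps)$.
\end{theorem}

Under a standard average-case assumption, there is no such theorem in higher dimensions. Proposition~\ref{prop:hard} shows that, for $3\le r\le d$ and $k\ge2^{r-1}$, polynomial-time learners need $n^{r/2-o(1)}$ samples.

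\subsection{Related work.}
\noindent{\bf Total positivity:} The closest work is \cite{HMRR20}. For a single distribution over $[n]^2$ with entries of order $1/n^2$, it shows that a box-constrained maximum likelihood estimator has squared Hellinger error $\tilde O(n/N+N^{-2/3})$ from $N$ samples. The analysis needs enough samples to observe every cell, so $N\ge n^2$. That paper also treats smooth bivariate densities. Its companion \cite{HMRR20b} studies the denoising and low-rank approximation of Monge matrices. Other estimators under total positivity are developed in \cite{RSTU21,ZR22,MD20}. We know of no published improvement on $n^d/\eps^2$ for the full class in a fixed dimension $d\ge3$, and of no previous rates for mixtures.

\smallskip\noindent{\bf Mixtures:} Mixtures of discrete product distributions are studied in \cite{FOS08}. For $d=2$ they are low-rank matrices, which spectral methods learn from a number of samples linear in $n$ \cite{HKKV18,JO20}. Even one \MTP\ matrix can be far from every low-rank matrix, as the uniform distribution on the diagonal shows. We use a normalized spectral estimator of this kind locally. Chan, Diakonikolas, Servedio and Sun \cite{CDSS13} learn univariate mixtures through variable-width histograms. We use two of their techniques: the VC inequality for partitions into intervals (Section~\ref{sec:single}), and the common refinement of the components' partitions (Section~\ref{sec:plane}).

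\smallskip\noindent{\bf Other techniques:} Lemma~\ref{lem:transfer} is in the spirit of Newman's inequality \cite{New80}, in which pairwise covariances control the joint dependence of associated variables. Approximating concave curves by chords and coding approximations scale by scale are classical methods for bounding metric entropy \cite{Dud74,BS67}. Optimization over dyadic partitions follows \cite{Don97}. Our hardness reduction uses the known connection between XOR and low-rank tensors \cite{BM16}.

\smallskip\noindent{\bf Paper structure.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:structure} proves the structural result. Theorems~\ref{thm:entropy} and~\ref{thm:main} are proved in Section~\ref{sec:mix}, Theorem~\ref{thm:single} in Section~\ref{sec:single}, and Theorem~\ref{thm:plane} in Section~\ref{sec:plane}.

\section{Preliminaries and notation}\label{sec:prelim}
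We write $p(S)=\sum_{x\in S}p(x)$ and $\dtv(p,h)=\frac12\|p-h\|_1$. The letter $C$ denotes constants that depend at most on $d$ and may change between occurrences. In upper bounds it suffices to obtain error $C\eps$ and then rescale $\eps$.

A partition of $[\ell]$ into intervals has a \emph{cut} at $b$ if it separates $b$ from $b+1$. A \emph{grid} is a product of interval partitions.

Let $q$ be a nonnegative function on $\{0,1\}\times\mathcal Z$. For $G\subseteq\mathcal Z$ put $q(G)=q(0,G)+q(1,G)$ and $\eta(G)=q(1,G)/q(G)$, with $0/0=0$. For a partition $\cP$ of $\mathcal Z$, define
\[
\err(q,\cP)=\sum_{G\in\cP}\sum_{z\in G}q(z)\,|\eta(z)-\eta(G)|.
\]
This is the error of replacing the conditional probability $\eta$ by its histogram on $\cP$.

\subsection{Basic tools.}
\begin{fact}[see \cite{KR80,FLS17}]\label{fact:mtp}
Let $X$ have an \MTP\ distribution $p$ on a product of finite chains.
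\begin{enumerate}
\item[(a)] Restricting to a box, marginalizing, and merging consecutive symbols of a coordinate all preserve \eqref{eq:mtp}.
\item[(b)] If $g\ge0$ is a nondecreasing function of the coordinates other than $j$, then $\E[g\mid X_j=b]$ is nondecreasing in $b$ on the support of $X_j$.
\end{enumerate}
\end{fact}
Zeros in $p$ are allowed. Indeed, the four functions theorem \cite{AD78} says that if nonnegative functions satisfy $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$, then $f_1(S)f_2(T)\le f_3(S\wedge T)f_4(S\vee T)$ for all sets $S,T$. For (a), take all four functions equal to $p$. For (b), with $b<b'$, take $gp(b,\cdot)$, $p(b',\cdot)$, $p(b,\cdot)$ and $gp(b',\cdot)$.

\begin{fact}[VC inequality \cite{DL01}]\label{fact:vc}
If $\hat p$ is the empirical distribution of $N$ samples from $p$ and $\mathcal A$ has VC dimension $v$, then $\E\sup_{S\in\mathcal A}|p(S)-\hat p(S)|=O(\sqrt{v/N})$.
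\end{fact}

\begin{fact}[Hypothesis selection \cite{Yat85,DL01}]\label{fact:select}
Given distributions $h_1,\dots,h_M$ and $O(\log(2M)/\eps^2)$ samples from any $p$, one can find $i$ such that, with probability $9/10$, $\dtv(p,h_i)\le3\min_j\dtv(p,h_j)+\eps$.
\end{fact}

\begin{fact}[Matrix Bernstein \cite{Tro12}]\label{fact:bern}
Let $Z$ be a random $s\times s$ matrix such that the operator norms $\|Z\|$, $\|\E ZZ^\top\|$ and $\|\E Z^\top Z\|$ are at most $v$. Put $\xi=v\ln(2s/\delta)/N$. With probability $1-\delta$, the average of $N$ independent copies of $Z$ is within $O(\sqrt\xi+\xi)$ of $\E Z$ in operator norm.
\end{fact}

\section{The structure of totally positive distributions}\label{sec:structure}
The argument has three steps. We reduce to one conditioning variable, bound the histogram error in that case by a cost, and show that the costs of successive pairs telescope.

\subsection{First step: one coordinate at a time.}
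\begin{lemma}\label{lem:transfer}
Let $(Y,Z_1,\dots,Z_e)$ have an \MTP\ distribution $q$, with $Y\in\{0,1\}$, and let $q_j$ be the law of $(Y,Z_j)$. For any interval partitions $\cP_1,\dots,\cP_e$,
\[
\err(q,\cP_1\times\dots\times\cP_e)\le2\sum_j\err(q_j,\cP_j).
\]
\end{lemma}
\begin{proof}
Let $I_j$ be the interval of $\cP_j$ containing $Z_j$, and put $\eta^j=\E[Y\mid I_1,\dots,I_j,Z_{j+1},\dots,Z_e]$. The left side equals $\E|\eta^0-\eta^e|$. It therefore suffices to show that $\E|\eta^{j-1}-\eta^j|\le2\,\err(q_j,\cP_j)$.

Let $V=(I_1,\dots,I_{j-1},Z_{j+1},\dots,Z_e)$. The law of $(Y,Z_j,V)$ is \MTP. By \eqref{eq:mtp}, the function $\phi(b,v)=\E[Y\mid Z_j=b,V=v]$ is nondecreasing on the support of $(Z_j,V)$. Extend it to a nondecreasing function everywhere by taking its maximum over support points below $(b,v)$, or zero if there are none. Put $\psi(b)=\E[Y\mid Z_j=b]$. For $b\le b'$ in the support of $Z_j$, Fact~\ref{fact:mtp}(b) gives
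\[
\E\big[\,|\phi(b',V)-\phi(b,V)|\ \big|\ Z_j=b\big]
=\E[\phi(b',V)\mid Z_j=b]-\psi(b)\le|\psi(b')-\psi(b)|.
\]
The same upper bound holds for $b\ge b'$ by the symmetric argument.

For each $I\in\cP_j$ of positive mass, choose a support point $b_I\in I$ such that $\psi(b_I)$ is a median of $\psi(Z_j)$ given $Z_j\in I$. Then
\[
\E|\eta^{j-1}-\phi(b_{I_j},V)|\le\E|\psi(Z_j)-\psi(b_{I_j})|\le\err(q_j,\cP_j).
\]
Since $\eta^j=\E[\eta^{j-1}\mid I_j,V]$, Jensen's inequality gives the same bound for $\E|\eta^j-\phi(b_{I_j},V)|$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Second step: a single pair of symbols.}
Let $(Y,Z)$ have an \MTP\ distribution $q$ on $\{0,1\}\times[\ell]$. For $0\le b\le\ell$ put
\[
u_b=\Pr[Z\le b],\qquad D_b=\mathrm{Cov}(Y,\mathbf 1[Z>b])=\sum_{z\le b}q(z)(\E Y-\eta(z)).
\]
Let $D:[0,1]\to\mathbb R$ interpolate the points $(u_b,D_b)$ linearly. Since $\eta$ is nondecreasing on the support, $D$ is concave. It vanishes at both endpoints and is therefore nonnegative. For an interval $I=\{l+1,\dots,r\}$, define
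\begin{equation}\label{eq:gap}
\gap(q,I)=\max_{l\le b\le r}\ \sum_{l<z\le b}q(z)(\eta(I)-\eta(z)).
\end{equation}
This is the greatest height of $D$ above its chord over $[u_l,u_r]$. Monotonicity of $\eta$ gives
\begin{equation}\label{eq:errgap}
\err(q,\cP)=2\sum_{I\in\cP}\gap(q,I)
\end{equation}
for every interval partition $\cP$. Finally, define
\[
\cost(q)=\sum_{b:\,0<u_b<1}\frac{D_b}{\sqrt{\min\{u_b,1-u_b\}}}.
\]

\begin{lemma}\label{lem:cuts}
For every integer $m\ge1$ there is a family $\mathcal B_m$ of $e^{O(m)}$ subsets of $\mathbb Z$ with the following property. Suppose $\cost(q)\le c$, where $c>0$, and let $\mu\in[\ell]$ be a median of $Z$. Then there is a partition $\cP$ into $O(m)$ intervals such that $\err(q,\cP)=O(c/m^2)$ and its set $B$ of cuts satisfies $B-\mu\in\mathcal B_m$.
\end{lemma}
\begin{proof}
Put $\tau=c/m^3$, and call an interval \emph{heavy} if its gap exceeds $\tau$. We first claim that, for each integer $x\ge1$, any family of disjoint heavy intervals in $\{1,\dots,\mu-x\}$ has size
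\begin{equation}\label{eq:count}
O\big(m\min\{1,(m/x)^{1/4}\}\big).
\end{equation}

We have $u_b\le1/2$ for $b<\mu$. For $0<u\le v\le1/2$, concavity gives
\begin{equation}\label{eq:concave}
D(u)/2\le D(v)\le(v/u)D(u).
\end{equation}
Hence, for $b\le\mu-x$, we have $xD_b/2\le\sum_{b'=b}^{\mu-1}D_{b'}\le c$. Thus $D\le2c/x$ on $[0,u_{\mu-x}]$. If $x\ge2m^3$, no interval in this range is heavy. So assume $x<2m^3$.

For $h\ge1$ let $S_h=[2^{-h-1},2^{-h}]$ and $\theta_h=\min_{S_h}D$. Let $R_h$ count the intervals of the family with $[u_l,u_r]\subseteq S_h$. By \eqref{eq:concave}, $D\le2\theta_h$ on $S_h$. Every slope of $D$ at $v$ lies between $-D(v)/(1-v)$ and $D(v)/v$. So the slope drops by at most $2^{h+3}\theta_h$ across $S_h$, which has length $2^{-h-1}$. The gap of an interval is at most $u_r-u_l$ times the drop in slope inside $(u_l,u_r)$. By Cauchy--Schwarz,
\[
R_h^2\,\tau\le4\theta_h.
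\]
Each heavy interval has an index $b$ with $l<b<r$. For the intervals counted by $R_h$, each such index contributes at least $2^{h/2}\theta_h$ to the cost. Therefore
\[
R_h\theta_h\le c\,2^{-h/2}.
\]
Together these give $R_h\le2m2^{-h/6}$. If $R_h>0$ then also $\theta_h\le2c/x$, so $R_h\le3m(m/x)^{1/2}$. The geometric mean of the two bounds is at most $3m(m/x)^{1/4}2^{-h/12}$. It follows that $\sum_hR_h$ obeys \eqref{eq:count}.

Each remaining interval satisfies $u_l<2^{-h-1}<u_r\le2^{-h}$ for some $h\ge1$, and different intervals have different $h$. It also has an index $b$ with $\tau<D_b\le c\sqrt{u_b}$, so $u_r>m^{-6}$. There are thus at most $6\log_2m$ such intervals. Since $x<2m^3$, we have $m(m/x)^{1/4}=\Omega(\sqrt m)$, and the claim follows.

Now make $\{\mu\}$ an interval of $\cP$. Scan $1,\dots,\mu-1$ from the left, extending the current interval until the next point would make it heavy, and then starting a new one. Singletons have gap zero, so no resulting interval is heavy. If the cuts made are $b_1<b_2<\cdots$, and $b_0=0$, then each $\{b_{i-1}+1,\dots,b_i+1\}$ is heavy. Those with odd $i$ are disjoint, as are those with even $i$. Treat the right side of $\mu$ in the same way after applying the symmetry $(y,z)\mapsto(1-y,\ell+1-z)$.

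By \eqref{eq:count} there are $O(m)$ cuts, so $\err(q,\cP)=O(m\tau)=O(c/m^2)$. Moreover, for each $h\ge1$, only $O(m2^{-h/4})$ cuts are farther than $2^hm$ from $\mu$. Hence
\[
\sum_{x\in B-\mu}\ln(1+|x|/m)\le C_0m
\]
for an absolute constant $C_0$. Let $\mathcal B_m$ consist of all sets of integers satisfying this inequality. Give each finite set the weight $\prod_x(1+|x|/m)^{-2}$, the product being over its elements. Each member of $\mathcal B_m$ has weight at least $e^{-2C_0m}$, so
\[
|\mathcal B_m|\le e^{2C_0m}\prod_{x\in\mathbb Z}\big(1+(1+|x|/m)^{-2}\big)\le e^{2C_0m+2m+1}.\qedhere
\]
\end{proof}

\subsection{Main structural result (third step): many pairs at once.}\label{sec:merge}
Let $p$ be a distribution over $[n_1]\times\dots\times[n_d]$. Let $i$ be the first coordinate with the largest alphabet, and suppose $s=n_i\ge2$. For $a\le\lfloor s/2\rfloor$, \emph{pair $a$} consists of the symbols $2a-1$ and $2a$ of coordinate $i$. For $X\sim p$, define
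\[
q_a(y,z)=\Pr[X_i=2a-1+y,\ X_{-i}=z],\qquad y\in\{0,1\}.
\]
For $j\ne i$, let $q_{a,j}$ be the marginal of $q_a$ on $(y,z_j)$. Put $\nu_s=\lceil\lfloor s/2\rfloor/2\rceil\ge s/6$.

\begin{theorem}\label{thm:structure}
Suppose $p$ is \MTP. There are a set $A$ of $\nu_s$ pairs and, for each $j\ne i$, a nondecreasing sequence $(\mu_{a,j})_{a\in A}$ in $[s]$ such that the following holds. For every integer $m\ge1$ there are interval partitions $\cP_{a,j}$ of $[n_j]$ satisfying:
\begin{enumerate}
\item[(i)] each $\cP_{a,j}$ has at most $C_1m$ intervals, where $C_1$ is an absolute integer constant;
\item[(ii)] $\sum_{a\in A}\sum_{j\ne i}\err(q_{a,j},\cP_{a,j})\le C/m^2$;
\item[(iii)] the set of cuts of $\cP_{a,j}$, shifted by $-\mu_{a,j}$, belongs to $\mathcal B_m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $w_a$ be the mass of pair $a$, and put $c_{a,j}=\cost(q_{a,j}/w_a)$, with $c_{a,j}=0$ if $w_a=0$. The cost also vanishes if just one symbol of the pair has mass zero.

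Otherwise, let $\alpha,\beta$ be the conditional probabilities of the two symbols given the pair. Fix $j$ and $b$, and let $F$ and $F'$ be the probabilities of $X_j\le b$ given $X_i=2a-1$ and $X_i=2a$. Then $F\ge F'$ by Fact~\ref{fact:mtp}(b), and
\[
u_b=\alpha F+\beta F',\qquad D_b=\alpha\beta(F-F').
\]
Since $\sqrt{u_b}\ge\alpha\sqrt F$ and $\sqrt{1-u_b}\ge\beta\sqrt{1-F'}$, the contribution of $b$ to $c_{a,j}$ is at most
\[
2\big(\sqrt F-\sqrt{F'}\big)+2\big(\sqrt{1-F'}-\sqrt{1-F}\big).
\]
The function $x\mapsto\Pr[X_j\le b\mid X_i=x]$ is nonincreasing on the support of $X_i$. So these contributions sum to at most $4$ over all $a$. As $n_j\le s$,
\[
\sum_a\sum_{j\ne i}c_{a,j}\le4ds\le12d\lfloor s/2\rfloor.
\]
By Markov's inequality, at least $\nu_s$ pairs have $\sum_jc_{a,j}\le24d$. Let $A$ consist of $\nu_s$ of them.

Take $\mu_{a,j}$ to be the smallest median of $X_j$ given pair $a$. This is nondecreasing in $a$ by Fact~\ref{fact:mtp}. Apply Lemma~\ref{lem:cuts} with $c=24d$ to each $q_{a,j}/w_a$. If $w_a=0$, use no cuts and repeat the preceding value of $\mu_{a,j}$, or use $1$ if there is none. Pair $a$ contributes at most $Cw_a/m^2$ to (ii), and $\sum_aw_a\le1$.
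\end{proof}

\noindent{\bf Merging and splitting.} Given a set $A$ of pairs, let $p'$ be obtained from $p$ by merging each pair in $A$ into one symbol. We denote a point in the merged symbol $a$ by $(a,z)$. For a function $g(a,z)\in[0,1]$, let $K_g$ be the Markov kernel that replaces this symbol by $2a$ with probability $g(a,z)$ and by $2a-1$ otherwise. Unmerged symbols are restored unchanged. Then $p=p'K_\eta$, where $\eta(a,z)=q_a(1,z)/q_a(z)$. For distributions $h,\tilde h$ on the merged domain,
\begin{equation}\label{eq:kernel}
\|hK_g-\tilde hK_g\|_1=\|h-\tilde h\|_1,\qquad
\|hK_g-hK_{\tilde g}\|_1=2\|g-\tilde g\|_h,
\end{equation}
where $\|f\|_h=\sum_{a\in A}\sum_zh(a,z)|f(a,z)|$.

\smallskip\noindent{\bf The schedule.} Starting from $[n]^d$, repeatedly merge $\nu_s$ pairs in the first coordinate with the largest alphabet, until one point remains. The coordinate used in round $r$ and its alphabet size $s_r$ do not depend on which pairs are merged. Each round shrinks a largest alphabet to at most $5/6$ of its size, so $s_{r+d}\le\frac56s_r$. Let $m_r$ be the least power of two that is at least $\eps^{-1/2}(n/s_r)^{1/(2d-2)}$, and put $H=n\eps^{-(d-1)/2}$. Then $s_rm_r^{d-1}\le CH\sqrt{s_r/n}$. Summing geometric series gives
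\begin{equation}\label{eq:schedule}
\sum_{r'\ge r}m_{r'}^{-2}\le Cm_r^{-2}\le C\eps,\qquad
\sum_rs_rm_r^{d-1}\le CH,\qquad
\sum_r\sqrt{s_rm_r^{d-1}}\le C\sqrt H.
\end{equation}

\section{Learning mixtures in any dimension}\label{sec:mix}
Recording every cut would cost a factor $\log n$, and rounding every histogram value would cost a factor $\log(1/\eps)$. Theorem~\ref{thm:structure}(iii) removes the first. We remove the second by using the theorem at all scales.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $p_1=p$, and obtain $p_{r+1}$ from $p_r$ by merging the pairs given by Theorem~\ref{thm:structure}. Every $p_r$ is \MTP. Working backwards from the one-point domain, we construct distributions $h_r$ with
\begin{equation}\label{eq:induct}
\|p_r-h_r\|_1\le C_2\sum_{r'\ge r}m_{r'}^{-2},
\end{equation}
where $C_2$ depends only on $d$. Given $h_{r+1}$, the distribution $h_r$ will come from a list of size $\exp(Cs_rm_r^{d-1})$ that does not otherwise depend on $p$. By \eqref{eq:schedule}, the possible $h_1$ then form a $C\eps$-cover of size $e^{CH}$.

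Fix $r$, and write $s=s_r$, $m=m_r=2^L$, $p'=p_{r+1}$ and $h'=h_{r+1}$. For $0\le l\le L$, take the partitions of Theorem~\ref{thm:structure} with parameter $2^l$. Let $g_l(a,\cdot)$ be the histogram of $\eta(a,\cdot)$ on the resulting grid. Lemma~\ref{lem:transfer} gives $\|\eta-g_l\|_{p'}\le C4^{-l}$.

There are at most $2^s$ choices of $A$ and at most $4^s$ choices of each nondecreasing sequence of medians. Given these, there are $\exp(Cs\sum_l2^l)\le e^{Csm}$ choices of all the grids. Fix these data.

Put $f_0=g_0$ and $f_l=g_l-g_{l-1}$ for $l\ge1$. The function $f_l$ is constant on the common refinement of the grids at levels $l$ and $l-1$ (on the level-zero grids if $l=0$). It therefore lies in a space of dimension at most $Cs2^{l(d-1)}$ determined by the fixed data. Since $|f_l|\le1$, the induction hypothesis and \eqref{eq:schedule} give
\[
\|f_l\|_{h'}\le\|f_l\|_{p'}+\|p'-h'\|_1\le C4^{-l}.
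\]
A ball of radius $R$ for a seminorm on a $v$-dimensional space has a $\delta$-net of size at most $(1+2R/\delta)^v$. Apply this to $\|\cdot\|_{h'}$ with $\delta_l=2^{l-L}/m^2$, and round $f_l$ to a net point $\tilde f_l$. The logarithm of the number of choices for $(\tilde f_0,\dots,\tilde f_L)$ is at most
\[
Cs\sum_{l=0}^L2^{l(d-1)}(L-l+1)\le Csm^{d-1}.
\]
Let $g$ be $\sum_l\tilde f_l$ truncated to $[0,1]$, so that $\|g-g_L\|_{h'}\le2/m^2$. Set $h_r=h'K_g$. By \eqref{eq:kernel},
\[
\|p_r-h_r\|_1\le2\|\eta-g_L\|_{p'}+\|p'-h'\|_1+2\|g_L-g\|_{h'}.
\]
The first and last terms total at most $C/m^2$, with a constant independent of $C_2$. Taking $C_2$ to be this constant proves \eqref{eq:induct}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Choose each component from the cover in Theorem~\ref{thm:entropy}, and the mixing weights from an $\ell_1$-net of radius $\eps$ and size $(3/\eps)^k$. This gives a $2\eps$-cover of the mixtures whose size has logarithm at most $Ckn\eps^{-(d-1)/2}$. Now apply Fact~\ref{fact:select}. If $n^d/\eps^2$ is the smaller bound, output the empirical distribution, whose expected error from $N$ samples is at most $\sqrt{n^d/N}$.
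\end{proof}

\noindent{\bf Lower bounds.} We now prove the lower bound in Theorem~\ref{thm:main}. Let
\[
t=\min\{n,\lfloor(240e^{d^2}\eps)^{-1/2}\rfloor\},
\]
and choose $\eps_d$ so that $t\ge2$. On $[t]^d$ put $\pi(x)=\exp(t^{-2}\sum_{i<j}x_ix_j)\in[1,e^{d^2}]$. Every adjacent mixed second difference of $\ln\pi$ equals $t^{-2}$. If $|\xi(x)|\le1/(8t^2)$ for all $x$, then $|\ln(1+\xi)|\le1/(4t^2)$. The mixed differences of $\ln(\pi(1+\xi))$ are then nonnegative, so $\pi(1+\xi)$ satisfies \eqref{eq:mtp}.

Put $g=\lfloor n/t\rfloor$ and divide $[gt]^d$ into cubes of side $t$, indexed by $[g]^d$. The indices split into at most $dg^{d-1}$ diagonals parallel to $(1,\dots,1)$. Points in different cubes of one diagonal are comparable. Hence a function supported on one diagonal satisfies \eqref{eq:mtp} whenever it does so on each cube. Take the $k$ longest diagonals, or all of them if there are fewer. They contain at least $\min\{kg/d,g^d\}$ cubes, and thus
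\[
M\ge C^{-1}\min\{kn\eps^{-(d-1)/2},n^d\}
\]
points in total.

Place a copy of $\pi$ on each of these cubes and normalize. Every point then has mass at least $e^{-d^2}/M$. Form $\lfloor M/2\rfloor\ge M/3$ disjoint pairs of points. In each pair, move mass $30\eps/M$ from one point to the other, in a direction given by an independent uniform sign. Each relative change is at most $1/(8t^2)$, so every resulting distribution is a $k$-mixture of \MTP\ distributions.

Changing one sign gives Kullback--Leibler divergence at most $C\eps^2/M$. If $N\le M/(C'\eps^2)$ for a large enough $C'=C'(d)$, Pinsker's inequality shows that any guess of a given sign from $N$ samples is wrong with probability at least $1/3$.

On the other hand, distributions whose signs differ in $v$ places are at distance $60\eps v/M$. The member of the family nearest to an $\eps$-accurate hypothesis therefore has at most $M/30$ wrong signs, which is at most a tenth of them. A learner succeeding with probability $9/10$ would thus err on an expected fraction at most $1/5$ of the signs. So it needs $\Omega_d(M/\eps^2)$ samples.\qed

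\section{Learning a single distribution in polynomial time}\label{sec:single}
Formula \eqref{eq:gap} makes sense for every nonnegative $q$. Define $\mathrm{score}(q,\cP)=2\sum_{I\in\cP}\gap(q,I)$. By \eqref{eq:errgap}, this equals $\err(q,\cP)$ when $q$ is \MTP. Unlike $\err$, it can be estimated from a sparse sample. Hats denote empirical quantities.

\begin{framed}
\noindent Algorithm \textsc{Merge-and-Split}

\noindent{\bf Input:} accuracy $\eps$; $N=\lceil H/\eps^2\rceil$ samples from $p$
\begin{enumerate}
\item In each round $r$ of the schedule in Section~\ref{sec:merge}, with $t_r=C_1m_r$:
\begin{enumerate}
\item For each pair $a$ and each other coordinate $j$, find a partition $\hat\cP_{a,j}$ into at most $t_r$ intervals that minimizes $\mathrm{score}(\hat q_{a,j},\cdot)$.
\item Choose the $\nu_{s_r}$ pairs with the smallest values of $\sum_j\mathrm{score}(\hat q_{a,j},\hat\cP_{a,j})$.
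\item For each chosen $a$ and each cell $G$ of $\prod_j\hat\cP_{a,j}$, set $g_r(a,\cdot)=\hat q_a(1,G)/\hat q_a(G)$ on $G$. Then merge the chosen pairs in all samples.
\end{enumerate}
\item Starting from the one-point distribution, apply the kernels $K_{g_r}$ in reverse order. Return the resulting distribution $h$.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
If $n^d/\eps^2$ is the smaller bound, use the empirical distribution. Otherwise run the algorithm. The score is additive over intervals, so Step 1(a) is a dynamic program of size polynomial in $n$. In Step 1(c), only cells containing samples are stored. There are $O(d\log n)$ rounds. A value $h(x)$ is a product of one factor per round, and Step 2 describes how to sample from $h$.

Fix a round, acting on coordinate $i$, and write $s,m,t$ for its parameters. Consider all partitions of the original domain $[n]^d$ formed as follows. Cut coordinate $i$ into at most $s$ slabs, and divide each slab by its own grid with at most $2t$ intervals in every other coordinate. Let $\Delta_r$ be the maximum of $\sum_{\text{cells }S}|p(S)-\hat p(S)|$ over these partitions.

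Put $v_0=s(2t)^{d-1}$. On any $v$ points, unions of cells of such partitions induce at most
\[
\binom{v+s}{s}\binom{v+2st}{2st}^{d-1}2^{v_0}\le\big(e(1+v/v_0)\big)^{dv_0}2^{v_0}
\]
subsets. The first factor chooses the slabs. For each $j\ne i$, we then sort the points by slab and by coordinate $j$, and split this list into $2st$ possibly empty runs. The last factor chooses the cells. The count is less than $2^v$ when $v\ge Cv_0$, so Fact~\ref{fact:vc} gives
\begin{equation}\label{eq:delta}
\E\Delta_r\le C\sqrt{sm^{d-1}/N}.
\end{equation}
The maximum defining $\Delta_r$ covers every possible outcome of the earlier rounds, so the samples may be reused.

Let $p_r$ be the image of $p$ under the earlier merges. It is \MTP. For a prefix $J$ of an interval $I$, put $x_{y0}=q(y,J)$ and $x_{y1}=q(y,I\setminus J)$. The corresponding sum in \eqref{eq:gap} equals
\[
\frac{x_{00}x_{11}-x_{10}x_{01}}{x_{00}+x_{01}+x_{10}+x_{11}}.
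\]
Each partial derivative is, up to sign, a row sum times a column sum divided by the squared total. So this expression is $1$-Lipschitz in each entry on the nonnegative orthant. For each $I$, take the prefix attaining the larger of the true and empirical gaps. It follows that, for fixed $j$ and any partitions $\cP_a$ into at most $t$ intervals,
\[
\sum_a|\mathrm{score}(\hat q_{a,j},\cP_a)-\err(q_{a,j},\cP_a)|\le2\Delta_r.
\]
Let $\hat A$ be the chosen set of pairs. Comparing the algorithm's choices with those of Theorem~\ref{thm:structure} gives
\[
\sum_{a\in\hat A}\sum_j\err(q_{a,j},\hat\cP_{a,j})\le C/m^2+4d\Delta_r.
\]
By Lemma~\ref{lem:transfer}, the true histogram $\bar g$ of $\eta$ on the chosen grids satisfies $\|\eta-\bar g\|_{p_{r+1}}\le C(m^{-2}+\Delta_r)$.

On a cell $G$ where $g_r=\gamma$, we have $(1-\gamma)\hat q_a(1,G)-\gamma\hat q_a(0,G)=0$. Hence
\[
q_a(G)\,|\bar g-\gamma|=|(1-\gamma)q_a(1,G)-\gamma q_a(0,G)|\le\sum_y|q_a(y,G)-\hat q_a(y,G)|.
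\]
Thus $\|\bar g-g_r\|_{p_{r+1}}\le\Delta_r$. By \eqref{eq:kernel} the errors of the rounds add, so $\|p-h\|_1\le C\sum_r(m_r^{-2}+\Delta_r)$. By \eqref{eq:schedule} and \eqref{eq:delta}, the expectation is at most $C(\eps+\sqrt{H/N})\le C\eps$. Markov's inequality completes the proof.
\end{proof}

\section{Learning mixtures in the plane in polynomial time}\label{sec:plane}
For a mixture, the conditional probabilities used above need not be monotone. Instead we partition the plane into squares on which the mixture nearly has rank $k$. After padding with zeros, assume that $n$ is a power of two. A \emph{dyadic square} is one obtained from $[n]^2$ by repeated quartering. For $\eps\le1/2$, set
\[
\zeta=\eps/n^2,\qquad\gamma=\eps/\sqrt k,\qquad t=\Big\lceil\sqrt{\ln(1/\zeta)/\gamma}\,\Big\rceil,\qquad L=\ln(nk/\eps).
\]

\subsection{A partition with small total side length.}
Call a dyadic square $Q$ \emph{simple} for $q$ if either $q\le\zeta$ on $Q$, or there is a nonnegative rank-one matrix $b$ with $b\le q\le e^\gamma b$ entrywise on $Q$. Squares of side one are simple.

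\begin{lemma}\label{lem:squares}
If $q$ is an \MTP\ distribution over $[n]^2$, then only $O(tn/s)$ dyadic squares of side $s$ are not simple for $q$.
\end{lemma}
\begin{proof}
Index these squares by $(\alpha,\beta)\in[g]^2$, where $g=n/s$. The claim is trivial if $g\le t$. Otherwise divide the squares into $O(g/t)$ strips, in each of which $\alpha+\beta$ ranges over $t$ consecutive values. It suffices to show that each strip has $O(t^2)$ squares that are not simple.

Consider the squares of a strip that contain an entry exceeding $\zeta$. Choose such entries $(x_1,y_1)$ and $(x_2,y_2)$ in squares with the smallest and largest $\alpha-\beta$, respectively. Discard the $O(t^2)$ squares whose value of $\alpha-\beta$ is within $t$ of either extreme. If any square remains, then $x_1<x_2$ and $y_2<y_1$, and every remaining square lies in $R=[x_1,x_2]\times[y_2,y_1]$.

The support of $q$ is closed under $\wedge$ and $\vee$. If $(x,y')$ and $(x',y)$ are support points in $R$, then so is
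\[
(x,y)=\big((x,y')\wedge(x_2,y_2)\big)\vee\big((x',y)\wedge(x_1,y_1)\big).
\]
Thus the support within $R$ is a product set. For a rectangle in this product set, with corners $(x,y)\le(x',y')$, consider
\[
\ln\frac{q(x,y)\,q(x',y')}{q(x,y')\,q(x',y)}.
\]
This is the sum of the adjacent mixed differences of $\ln q$ inside the rectangle, all of which are nonnegative. For $R$ itself it is at most $2\ln(1/\zeta)$. It therefore exceeds $\gamma$ on the supports of at most $2t^2$ of the remaining squares. Each of the others is simple: take $b(x,y)=q(x,y_0)q(x_0,y)/q(x_0,y_0)$, where $(x_0,y_0)$ is its least support point.
\end{proof}

Let $p$ be a $k$-mixture. Starting from $[n]^2$, quarter a square whenever it is not simple for some component. Let $\cP^*$ be the resulting partition, which is the common refinement of the partitions for the individual components. By Lemma~\ref{lem:squares}, the side lengths of its squares sum to at most
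\[
K=Cktn\log n=O(k^{5/4}n\,\eps^{-1/2}L^{3/2}).
\]
In particular $|\cP^*|\le K$.

\subsection{The algorithm.}
The learner does not know $\cP^*$. It fits a matrix on every dyadic square and then selects a partition.

\begin{framed}
\noindent Algorithm \textsc{Learn-Planar-Mixture}

\noindent{\bf Input:} $k$ and $\eps$; three independent empirical distributions $\hat p_1,\hat p_2,\hat p_3$, each from $N=\lceil CkKL/\eps^2\rceil$ samples

\noindent Put $\kappa=CL/N$ and $\lambda=CL/(\eps N)$.
\begin{enumerate}
\item For each dyadic square $Q$, of side $s$:
\begin{enumerate}
\item Let $\rho_x$ and $\rho'_y$ be the row and column sums of $\hat p_1$ within $Q$, each increased by $\hat p_1(Q)/s+\kappa$.
\item Let $Y_k$ be the rank-$k$ truncated singular value decomposition of the matrix $Y(x,y)=\hat p_2(x,y)/\sqrt{\rho_x\rho'_y}$ on $Q$. Put $h_Q(x,y)=\sqrt{\rho_x\rho'_y}\,Y_k(x,y)$.
\end{enumerate}
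\item For dyadic squares $U\subseteq Q\cap R$, let $\sigma_{Q,R,U}$ be $\mathrm{sign}(h_Q-h_R)$ on $U$ and zero elsewhere. Compute
\[
T(Q,U)=\max_{R\supseteq U}\langle h_Q-\hat p_3,\sigma_{Q,R,U}\rangle,\qquad
S(Q)=2\lambda+\max_{\mathcal U}\sum_{U\in\mathcal U}(T(Q,U)-\lambda),
\]
where $\mathcal U$ ranges over partitions of $Q$ into dyadic squares.
\item Find a partition $\cP$ of $[n]^2$ into dyadic squares minimizing $\sum_{Q\in\cP}S(Q)$. Let $h_\cP$ equal $h_Q$ on each $Q\in\cP$. Return the normalized positive part of $h_\cP$.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
The sample size is as claimed. There are $O(n^2)$ dyadic squares, and both optimizations over partitions are dynamic programs on the quadtree. So the running time is polynomial.

\emph{Local estimates.} Fix $Q$ of side $s$, and let $W=\sum_x\rho_x=\sum_y\rho'_y=2\hat p_1(Q)+s\kappa$. All $\rho_x$ and $\rho'_y$ are at least $W/(2s)$. By Chernoff bounds, with probability $0.99$ the row and column sums of $p$ within $Q$ are at most $2\rho_x$ and $2\rho'_y$, simultaneously for all $Q$. Condition on this event.

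Put $A(x,y)=p(x,y)/\sqrt{\rho_x\rho'_y}$ on $Q$. By Cauchy--Schwarz, $\|A\|\le2$. The matrix $Y$ is an average of $N$ independent matrices with mean $A$, each having at most one nonzero entry. They satisfy Fact~\ref{fact:bern} with $v=4s/W$. Since $W\ge s\kappa$, with probability $0.99$ we have, for all $Q$,
\[
\|Y-A\|\le C\sqrt{sL/(NW)}.
\]

Now let $Q\in\cP^*$. Mixing the rank-one approximations of the components gives a nonnegative matrix $b$ of rank at most $k$ with $0\le p-b\le2\gamma b+\zeta$ on $Q$. Put $B(x,y)=b(x,y)/\sqrt{\rho_x\rho'_y}$. Since $0\le B\le A$ entrywise, $\|B\|\le2$ and so $\|B\|_F\le2\sqrt k$. Therefore
\[
\|A-B\|_F\le4\gamma\sqrt k+2s^2\zeta/W.
\]
The inequality $\|Y-Y_k\|_F\le\|Y-B\|_F$ rearranges to $\|Y_k-B\|_F^2\le2\langle Y-B,Y_k-B\rangle$. As $Y_k-B$ has rank at most $2k$, this gives
\[
\|Y_k-A\|_F\le3\|A-B\|_F+2\sqrt{2k}\,\|Y-A\|.
\]
By Cauchy--Schwarz again,
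\[
\sum_{(x,y)\in Q}|h_Q(x,y)-p(x,y)|\le W\|Y_k-A\|_F\le C\big(\eps W+s^2\zeta+\sqrt{ksLW/N}\big).
\]
Over $Q\in\cP^*$ we have $\sum s\le K$, $\sum s^2=n^2$ and $\sum W\le2+K\kappa\le C$. Hence
\[
e^*:=\|h_{\cP^*}-p\|_1\le C\big(\eps+\sqrt{kKL/N}\big)\le C\eps.
\]

\emph{Selection.} There are polynomially many functions $\sigma_{Q,R,U}$, and they are independent of $\hat p_3$. By Bernstein's inequality, with probability $0.99$ all of them satisfy
\[
|\langle\hat p_3-p,\sigma_{Q,R,U}\rangle|\le C\sqrt{p(U)L/N}+CL/N\le\eps p(U)+\lambda.
\]
On this event,
\[
\sum_{Q\in\cP}S(Q)\le\sum_{R\in\cP^*}S(R)\le e^*+\eps+2\lambda K.
\]
Let $\mathcal U$ be the common refinement of $\cP$ and $\cP^*$. Dyadic squares are nested or disjoint, so $|\mathcal U|\le|\cP|+K$. For $U\in\mathcal U$, let $Q\in\cP$ and $R\in\cP^*$ be the squares containing it. Writing $h_Q-h_R=(h_Q-\hat p_3)+(\hat p_3-p)+(p-h_R)$, we get
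\begin{align*}
\|h_\cP-h_{\cP^*}\|_1&=\sum_U\langle h_Q-h_R,\sigma_{Q,R,U}\rangle
\le\sum_U(T(Q,U)-\lambda)+2\lambda|\mathcal U|+\eps+e^*\\
&\le\sum_{Q\in\cP}S(Q)+2\lambda K+\eps+e^*\le2e^*+2\eps+4\lambda K\le C\eps.
\end{align*}
So $\|h_\cP-p\|_1\le C\eps$. Taking the positive part and normalizing at most doubles this error.
\end{proof}

\noindent{\bf Lower bounds.} Theorem~\ref{thm:main} shows that the exponents of $n$ and $\eps$ above are optimal. In higher dimensions there is a computational obstacle.

An example of \emph{noisy $r$-XOR} consists of a uniform tuple $(a_1,\dots,a_r)\in[\ell]^r$ and a label $y\in\{\pm1\}$. In the null case $y$ is uniform. In the planted case $y=\prod_i\sigma(a_i)$, flipped with probability $1/4$, for a hidden random $\sigma\in\{\pm1\}^\ell$. The \emph{noisy $r$-XOR assumption} states that, for every $\delta>0$, no polynomial-time algorithm distinguishes these cases with constant advantage from $O(\ell^{r/2-\delta})$ examples. See \cite{Ale03,FPV18,BM16} for this family of conjectures and the evidence for it.

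\begin{proposition}\label{prop:hard}
Fix $3\le r\le d$, $k\ge2^{r-1}$ and $\delta>0$. Under the noisy $r$-XOR assumption, no polynomial-time algorithm with an efficiently evaluable hypothesis learns $k$-mixtures of \MTP\ distributions over $[n]^d$ to error $1/10$ from $O(n^{r/2-\delta})$ samples.
\end{proposition}
\begin{proof}
Let $n=2\ell$ and identify $[n]$ with $[\ell]\times\{\pm1\}$. Given an example, draw uniform signs $e_1,\dots,e_r$ subject to $\prod_ie_i=y$. Output the point whose first $r$ coordinates are $(a_i,e_i)$ and whose other coordinates are uniform. In the null case this point is uniform. In the planted case its law is
\[
n^{-d}\Big(1+\tfrac12\prod_{i\le r}e_i\sigma(a_i)\Big)
=\E_b\Big[n^{-d}\prod_{i\le r}\big(1+2^{-1/r}b_ie_i\sigma(a_i)\big)\Big],
\]
where $b$ is uniform over the sign vectors with $\prod_ib_i=1$. This is a mixture of $2^{r-1}$ product distributions, each of which is \MTP, and it is at distance $1/4$ from uniform. Running the learner and computing the distance of its hypothesis from uniform, with $n^d$ evaluations, would distinguish the two cases.
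\end{proof}

\section{Conclusions and future work}
We have determined the sample complexity of mixtures of totally positive distributions in every fixed dimension. It is attained in polynomial time for one component and, up to logarithmic factors, for any fixed number of components in the plane. Under the noisy XOR assumption it cannot be attained in polynomial time when $d\ge3$ and $k\ge4$.

Several questions remain. Our results do not decide whether the optimal rate is efficiently attainable for two or three components when $d\ge3$, or whether the factor $k^{9/4}$ in Theorem~\ref{thm:plane} can be reduced to $k$. We have not optimized the dependence on $d$. Finally, our bounds are sharp for variation distance and do not determine the rates in Hellinger distance, the loss used in \cite{HMRR20}.

\end{document}
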